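# One Contracting Ratio Yields Strong Lottery Tickets in Frozen Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficiently wide random network has subnetworks, called strong lottery tickets (SLTs), that approximate a given target without training. Otsuka et al. (2025) extended this guarantee to *frozen* networks, in which randomly chosen parameters are pruned or locked in advance. Their argument passes through Lueker's subset-sum theorem, several extensions of it, and a network construction from earlier papers. This paper gives a short proof that uses only the inequalities of Markov and Hoeffding. The key observation is that the ratio of uncovered to covered subset-sum targets contracts in expectation at every step. One lemma then handles every layer, and we recover the theorem with one extra layer and logarithmic overparameterization. Separately, we show that the source widths cannot be allowed to grow independently of one another.

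## 1 Introduction

According to the strong lottery ticket hypothesis, pruning a large random network can take the place of training it (Ramanujan et al., 2020; Malach et al., 2020). A logarithmic increase in width suffices (Pensia et al., 2020), even if the source is only one layer deeper than the target (Burkholz, 2022) and has already been randomly pruned (Gadhikar et al., 2023).

Otsuka et al. (2025) also *lock* random parameters, which every subnetwork must then keep. Their existence proof starts from the subset-sum theorem of Lueker (1998) and its extension to a growing range of targets. It extends these to locked variables and then to frozen variables, and inserts the result into the construction of Gadhikar et al. Much of the difficulty lies in the first step, whose simplest proof known to us (da Cunha et al., 2022) analyzes two phases of a random process separately.

This paper replaces the whole chain, including Lueker's theorem, by one lemma and one error recursion. Our contributions are the following:

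- We prove subset-sum approximation for pruned, locked, and free variables at once. A one-step contraction replaces the martingale and stopping-time analyses.
- We deduce SLT existence with explicit widths, using the same argument in every layer. Only layer 0 must be unfrozen, whereas the original theorem exempts layers 0 and 1.
- We recover the width bound of Otsuka et al., subject to a mild upper restriction on the source widths. Their statement has no such restriction, and we prove that it is false without one.

The entire existence proof is in Appendices A.1 and A.2.

## 2 Preliminaries

This section fixes notation and reviews earlier existence results, none of which is used in our proof.

Let $\phi(t)=\max\{t,0\}$. The target $f_T$ has depth $L$, widths $n_{T,0}=d,n_{T,1},\dots,n_{T,L}$, and parameters in $[-1,1]$. On a compact domain $\mathcal D\subset\mathbb R^d$, it computes

$$x^{(0)}=x,\qquad x^{(l)}=\phi\big(W_T^{(l)}x^{(l-1)}+b_T^{(l)}\big),\qquad f_T(x)=x^{(L)}.$$

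We write $M_l=\max_{x\in\mathcal D}\|x^{(l)}\|_1$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$.

### 2.1 Strong Lottery Tickets in Dense Networks

**SLT existence via subset sums.** Pensia et al. (2020) obtained logarithmic widths by approximating each target weight with the following result.

**Lemma 2.1 (Subset-Sum Approximation; Lueker, 1998).** *For $\eta\in(0,1/3)$, a sample of $O(\log(1/\eta))$ independent $U[-1,1]$ variables has, with probability at least $1-\eta$, a subset sum within $\eta$ of every $z\in[-1,1]$.*

Lueker follows the measure of the targets already approximated, transforms it nonlinearly, and applies the Azuma–Hoeffding inequality. Da Cunha et al. (2022) split the process at the time when half of the targets are covered, and control the first phase by a reverse Markov inequality and a comparison with geometric waiting times. Kumar and Natale (2026) use the same two phases for discrete weights.

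Burkholz (2022) reduced the source depth to $L+1$ by representing each target neuron by a block of copies, with constant neurons supplying the biases. We use this layout too.

### 2.2 Strong Lottery Tickets in Sparse and Frozen Networks

Gadhikar et al. (2023) adapted that construction to randomly pruned sources. For frozen sources, Otsuka et al. (2025, Theorems 3.1 and A.1) state that an $\varepsilon$-approximating subnetwork exists with probability at least $1-\delta$ if the source widths satisfy

$$n_{S,l}\ \ge\ C_l\,n_{T,l}\log\frac{C_l'}{\min\{\varepsilon_l,\delta/\rho\}}\qquad(0\le l<L).\tag{1}$$

Here $C_l,C_l'$ are unspecified constants, $\varepsilon_0:=\varepsilon_1$, and $\varepsilon_l$ and $\rho$ come from the two earlier papers.

The tolerance $\varepsilon_l$ is $\varepsilon$ divided by $1+M_{l-1}$, by size factors that are at least one, and by a product of terms $\|W_T^{(s)}\|_\infty+\varepsilon/L$. We need only the consequence

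$$c_T\,\varepsilon\le\varepsilon_l\le\frac{K\varepsilon}{1+M_{l-1}}\quad(l\ge1),\qquad K=\prod_s\max\big\{1,\|W_T^{(s)}\|_\infty^{-1}\big\},\tag{2}$$

where $c_T>0$ depends on the target. When using (2), we exclude targets with a zero weight matrix, which are constant.

The quantity $\rho\ge1$ accounts for the number of subset-sum problems to be solved. Gadhikar et al. estimate it by the closed form

$$\rho=c\,N_T^{1+\gamma}\lambda,\qquad \lambda=\log\frac1{\min\{\min_l\varepsilon_l,\delta\}},\tag{3}$$

where $N_T$ counts the nonzero target parameters, $\gamma\ge0$ is fixed, and $c$ depends on the pruning ratios.

## 3 Strong Lottery Tickets in Frozen Networks

This section describes the source network, states the lemma and the existence theorem, and compares the resulting widths with (1). The proofs are in the appendices.

### 3.1 Frozen Source Networks

The source $f_S$ is a ReLU network with layers $0,\dots,L$ of widths $n_{S,0},\dots,n_{S,L}$. Layer 0 reads the input, and $n_{S,L}=n_{T,L}$. All weights and biases are independent $U[-1,1]$ variables. The proof also applies if both networks omit the output ReLU, or both omit biases.

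Each parameter has a status: *pruned*, *locked*, or *free*. Layer 0 is entirely free. In layer $l\ge1$, the three statuses have probabilities $p_l$, $q_l$, and $r_l=1-p_l-q_l>0$, independently of everything else. A binary mask is *admissible* if it keeps all locked parameters and removes all pruned ones. The setting of Otsuka et al. is the case $r_1=1$.

### 3.2 Subset-Sum Approximation in Frozen Networks

**Lemma 3.1 (Frozen Subset Sums; informal version of Lemma A.1).** *Suppose that bounded i.i.d. variables are randomly frozen, that their locked part is centered, and that their free part has density bounded below on $[-1/2,1/2]$. Then $O(\log(2/\eta\delta))$ variables suffice for admissible sums to approximate every $z\in[-2,2]$ within $\eta$, with probability at least $1-\delta$.*

Half of the variables steer the locked sum to within $1/2$ of $z$. The other half approximate the remainder, which lies in $J=[0,1/2]$. For this second task, we follow a growing set $A\subset J$ of approximated points and show that

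$$\Phi=\frac{|J\setminus A|}{|A|}$$

shrinks by a fixed factor in expectation at each step. This ratio measures the growth of $A$ when $A$ is small and the decay of its complement when $A$ is large, so no division into phases is needed.

The set process and its expected growth are Lueker's ideas, and its at-most-doubling property is also used by da Cunha et al. Reserving some variables to offset the locked sum follows Otsuka et al. The simplification comes from the choice of $\Phi$, which we have not seen used for this problem.

### 3.3 SLT Existence in Frozen Networks

Put $t_0=2d+1$ and $t_l=n_{T,l}+1$ for $1\le l<L$. Source layer $l$ will be divided into $t_l$ blocks, and each neuron of the next layer will solve one subset-sum problem per block. The total number of problems is

$$P=\sum_{l=0}^{L-1}t_l\,n_{S,l+1}.$$

**Theorem 3.1 (SLT Existence in Frozen Networks).** *Let $\varepsilon,\delta\in(0,1)$ and $C=2^{21}$. Suppose that*

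$$n_{S,l}\ \ge\ \frac{C}{r_{l+1}^2}\,n_{T,l}\log\frac{(1+M_l)P^{L-l}}{\varepsilon\delta}\qquad(0\le l<L).\tag{4}$$

*Then, with probability at least $1-\delta$, some admissible mask $\boldsymbol m$ satisfies*

$$\max_{x\in\mathcal D}\big\|f_T(x)-f_S(x;\boldsymbol\theta_S\odot\boldsymbol m)\big\|_\infty<\varepsilon.$$

In particular, fix the target, the ratios, and $\varepsilon$, and let all hidden widths be of order $n$. Then $P=O(n)$, so (4) holds for all large $n$ with $\delta=e^{-\Omega(n)}$. This is the qualitative theorem of Otsuka et al. Their quantitative bound follows by substitution.

**Corollary 3.1 (The Original Width Bound).** *Let $\kappa\ge1$ and $C'\ge K$, and put $Q_l=C'/\min\{\varepsilon_l,\delta/\rho\}$. The conclusion of Theorem 3.1 holds under (1), with*

$$C_l=(\kappa+2)\,C/r_{l+1}^2,\qquad C_l'=C',$$

*provided that $P^L\le Q_l^{\kappa}$ for all $l<L$. This proviso holds in each of the following cases.*

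1. *The number $\rho$ bounds the number of subset-sum problems, that is, $\rho\ge P$, and $\kappa=L$.*
2. *The number $\rho$ is given by (3), the widths are the smallest allowed by (1), $\kappa=1$, and $C'$ is large enough in terms of the target and the ratios.*
3. *The number $\rho$ and the widths are as in case 2, the target has no isolated neuron, $\kappa=3L$, and $C'$ is large enough in terms of $L$, $K$, and the ratios only.*

Thus the logarithmic widths in (1) suffice, and increasing $\kappa$ admits all larger widths up to any fixed power of $\min_l Q_l$. One may ask whether an upper restriction is needed at all. In a dense source, surplus neurons can be disconnected. In a frozen source they cannot, and they can destroy every ticket.

**Proposition 3.1 (Lower Bounds on the Widths Are Not Enough).** *Let $f_T$ be the identity on $\mathcal D=[1,2]^5$, written with $L=3$ identity weight matrices and zero biases. Let $q_2,q_3>0$, and fix any $n_{S,0}$ and $n_{S,1}$. As $n_{S,2}\to\infty$, the probability that some admissible mask has uniform error below $1/4$ tends to zero.*

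Consequently, whatever the constants, (1) with the closed form (3) cannot be sufficient for arbitrarily unbalanced widths.

## 4 Limitations

Three qualifications apply. 1) Our constants never depend on $\varepsilon$ or $\delta$, but the depth enters $C_l$ or $C_l'$. Otsuka et al. leave this dependence unspecified. Gadhikar et al. state a depth-independent constant for pruning alone, and we do not prove one for frozen networks. The dependence arises because copies of a neuron carry different errors, which locked weights pass on. 2) Proposition 3.1 shows that some relation between the widths is necessary, but not that ours is the weakest possible. 3) The constant $C$ is not optimized, and the theorem says nothing about the success of practical mask-search algorithms.

## 5 Conclusion

SLT existence in frozen networks follows from three elementary facts. Free weights can offset the locked sum, the ratio of uncovered to covered targets contracts in expectation, and approximation errors obey a linear recursion across layers. Together they give logarithmic overparameterization at depth $L+1$ without any earlier subset-sum or lottery ticket theorem.

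## A Proof of SLT Existence in Frozen Networks

This appendix proves the lemma, the theorem, and the corollary in turn. We use the inequality of Hoeffding (1963): if $S$ is a sum of $k$ independent variables in $[-1,1]$, then $\mathbb P(S\le\mathbb ES-t)\le e^{-t^2/(2k)}$ for $t\ge0$.

### A.1 Subset-Sum Approximation

**Lemma A.1 (Frozen Subset Sums).** *Let $\alpha,\eta,\delta\in(0,1)$. Let $(X_i,s_i)$, $1\le i\le k$, be i.i.d. pairs consisting of a value $X_i\in[-1,1]$ and a status $s_i$. Assume that*

$$\mathbb E\big[X_i\mathbf 1\{s_i=\mathrm{locked}\}\big]=0,\qquad \mathbb P(s_i=\mathrm{free},\,X_i\in B)\ge\alpha|B|$$

*for all Borel sets $B\subset[-1/2,1/2]$. Call $\sum_{i\in I}X_i$ admissible if $I$ contains every locked index and no pruned index. If*

$$k\ge\frac{2^{11}}{\alpha^2}\log\frac3{\eta^2\delta},$$

*then, with probability at least $1-\delta$, every $z\in[-2,2]$ is within $\eta$ of an admissible sum.*

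*Proof.* Let $m=\lfloor k/2\rfloor$ and $J=[0,1/2]$.

**Fine approximation.** Start from $A_0=[0,\eta/2]$. For $1\le i\le m$, put

$$A_i=A_{i-1}\cup\big((A_{i-1}+X_i)\cap J\big)$$

if $i$ is free, and $A_i=A_{i-1}$ otherwise. By induction, each point of $A_i$ is within $\eta/2$ of a subset sum of the free variables among $X_1,\dots,X_i$. Define

$$\Phi_i=\frac{|J\setminus A_i|}{|A_i|}=\frac1{2|A_i|}-1.$$

Condition on the first $i-1$ pairs, and write $A=A_{i-1}$ and $g=|A_i|-|A|$. Then $0\le g\le|A|$. Since $y-A\subset[-1/2,1/2]$ for $y\in J$,

$$\mathbb Eg=\int_{J\setminus A}\mathbb P(s_i=\mathrm{free},\,X_i\in y-A)\,dy\ \ge\ \alpha\,|A|\,|J\setminus A|.$$

Therefore

$$\mathbb E[\Phi_{i-1}-\Phi_i]=\mathbb E\,\frac{g}{2|A|(|A|+g)}\ \ge\ \frac{\mathbb Eg}{4|A|^2}\ \ge\ \frac\alpha4\,\Phi_{i-1}.$$

As $\Phi_0\le1/\eta$, removing the conditioning and iterating gives $\mathbb E\Phi_m\le\eta^{-1}e^{-\alpha m/4}$. By Markov's inequality, $\Phi_m<\eta$ except with probability at most $\eta^{-2}e^{-\alpha m/4}$. In that case $|J\setminus A_m|<\eta/2$. Every point of $J$ is then within $\eta/2$ of $A_m$, and hence within $\eta$ of a sum of free variables with indices at most $m$.

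**Coarse approximation.** Let $S^+$ be the sum of all locked variables and of those free $X_i\in(0,1/2]$ with $i>m$. Define $S^-$ in the same way using $[-1/2,0)$. Each is a sum of $k$ independent terms in $[-1,1]$, and

$$\pm\mathbb ES^\pm\ \ge\ (k-m)\,\alpha\int_0^{1/2}t\,dt\ \ge\ \frac{\alpha k}{16}\ \ge\ 2+\frac{\alpha k}{32}.$$

By Hoeffding's inequality, $S^-<-2$ and $S^+>2$ except with probability at most $2e^{-\alpha^2k/2^{11}}$. Pass from $S^-$ to $S^+$ by removing the negative free terms and adding the positive ones, one at a time. Each step increases the sum by at most $1/2$. Thus, for every $z\in[-2,2]$, some sum $S$ along the way has $z-S\in J$.

This $S$ is admissible and uses no free index $i\le m$. Adding the fine approximation of $z-S$ gives an admissible sum within $\eta$ of $z$. The total failure probability is at most $3\eta^{-2}e^{-\alpha^2k/2^{11}}\le\delta$. ∎

### A.2 Proof of Theorem 3.1

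**Blocks.** Set

$$y^{(0)}=(\phi(x),\phi(-x),1),\qquad y^{(l)}=(x^{(l)},1)\quad(1\le l<L),\qquad y^{(L)}=f_T(x).$$

For $l<L$, the vector $y^{(l)}$ has $t_l$ coordinates and $\|y^{(l)}\|_1\le1+M_l$. Since $x=\phi(x)-\phi(-x)$ and $\phi(1)=1$, we have $y^{(l+1)}=\phi(T^{(l+1)}y^{(l)})$ for matrices $T^{(l+1)}$ with entries in $[-1,1]$.

Partition *all* neurons of source layer $l<L$ into $t_l$ blocks of size at least $\lfloor n_{S,l}/t_l\rfloor$, one for each coordinate of $y^{(l)}$. Each output neuron forms its own block. Write $j(u)$ for the block of neuron $u$, and $h_u$ for its output after masking.

In layer 0, consider a neuron $u$ assigned to $\phi(\pm x_i)$. Keep its weight $w$ from $x_i$ if $\pm w>0$, remove all its other parameters, and put $a_u=\phi(\pm w)$. For a neuron assigned to the constant $1$, keep only its bias $b$ and put $a_u=\phi(b)$. Then $h_u=a_uy^{(0)}_{j(u)}$ exactly, and these $a_u$ are i.i.d. in $[0,1]$ with $\mathbb P(a_u\ge1/2)=1/4$. In all later layers, put $a_u=1$. (For networks without biases, omit the constant coordinates and their blocks.)

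**Masks.** Fix a neuron $v$ in layer $l+1$ and a block in layer $l$. For $u$ in this block, let $w_{vu}$ be the source weight from $u$ to $v$, and give $X_u=w_{vu}a_u$ the status of $w_{vu}$. These pairs are i.i.d., and their locked part is centered. Given $a_u\ge1/2$, the variable $X_u$ has density at least $1/2$ on $[-1/2,1/2]$. So the hypotheses of Lemma A.1 hold with $\alpha=r_{l+1}/8$.

We apply the lemma with failure probability $\delta/P$ and tolerance

$$\eta_l=\frac{\varepsilon}{(1+M_l)P^{L-l}}.$$

To check the block size, let $\Gamma=1/(\eta_l\delta)\ge P\ge3$. Then $3P/(\eta_l^2\delta)\le\Gamma^4$, so $2^{19}r_{l+1}^{-2}\log\Gamma$ neurons suffice. Condition (4) provides this many because $t_l\le3n_{T,l}$.

With probability at least $1-\delta$, all $P$ applications succeed. Assume that they do. Remove the bias of $v$ unless it is locked, and let $\beta_v\in[-1,1]$ be the resulting bias. Put $z_{vj}=T^{(l+1)}_{j(v),j}$, with $\beta_v$ subtracted when $j$ is the constant block. As $z_{vj}\in[-2,2]$, there are admissible mask entries $m_{vu}$ with

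$$\Big|\sum_{u:\,j(u)=j}m_{vu}w_{vu}a_u-z_{vj}\Big|\le\eta_l\qquad\text{for all }v,j.$$

Different pairs $(v,j)$ involve disjoint sets of weights, so these choices define one admissible mask.

**Errors.** Let $e_l$ be the maximum of $|h_u-a_uy^{(l)}_{j(u)}|$ over $x\in\mathcal D$ and neurons $u$ in layer $l$. Thus $e_0=0$. The preactivation of $v$ differs from $(T^{(l+1)}y^{(l)})_{j(v)}$ by

$$\sum_u m_{vu}w_{vu}\big(h_u-a_uy^{(l)}_{j(u)}\big)+\sum_j\Big(\sum_{u:\,j(u)=j}m_{vu}w_{vu}a_u-z_{vj}\Big)y^{(l)}_j.$$

Since $\phi$ is 1-Lipschitz and $n_{S,l}\le P$ for $l\ge1$,

$$e_{l+1}\le Pe_l+\eta_l(1+M_l)=Pe_l+\varepsilon P^{l-L}.$$

By induction, $e_l\le l\,\varepsilon P^{l-1-L}$. Finally $P>L$, so $e_L\le L\varepsilon/P<\varepsilon$. ∎

### A.3 Proof of Corollary 3.1

For $1\le l<L$, we have $1+M_l\le t_l(1+M_{l-1})\le P(1+M_{l-1})$. Together with (2) and $\varepsilon_0=\varepsilon_1$, this gives, for all $0\le l<L$,

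$$\frac{(1+M_l)P^{L-l}}{\varepsilon\delta}\le\frac K{\varepsilon_l}\cdot\frac1\delta\cdot P^L\le Q_l^{\kappa+2}.$$

Hence (1) implies (4).

It remains to check the proviso. Case 1 follows from $Q_l\ge C'\rho\ge P$. In the other cases, let $n_T=\max_l n_{T,l}$ and $C'\ge2$. The smallest widths allowed by (1) satisfy

$$P=O\big(n_T^2(\log C'+\lambda+\log\rho)\big),$$

with an implied constant depending on $L$ and the ratios.

In case 2 the target is fixed, and (2) gives $\lambda\le\log Q_l+O(1)$. So $P=O(\log Q_l)$, and $P^L\le Q_l$ once $C'$ is large.

In case 3 we have $N_T\ge n_T$, so (3) gives $n_T=O(\rho)$ and $\lambda=O(\rho)$. So $P=O(\rho^3\log C')$, which is at most $(C'\rho)^3\le Q_l^3$ once $C'$ is large. ∎

## B Additional Result: Unbalanced Widths

This appendix proves Proposition 3.1 and is not needed for the existence theorem. The dimension argument follows ideas of Barron (1993) and Yehudai and Shamir (2019). We also use the theorem of Kleitman (1970): for $k$ vectors of norm greater than $1$ in a real Hilbert space, at most $\binom{k}{\lfloor k/2\rfloor}$ of the $2^k$ signed sums lie in any closed ball of radius $1$.

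*Proof of Proposition 3.1.* Write $N=n_{S,2}$. Layers 0 and 1 have a fixed finite number of masks. By a union bound and dominated convergence, it suffices to fix their parameters and one mask, and to show that the conditional success probability tends to zero. Let $G(x)$ be the resulting output of layer 1. Constants below may depend on $G$ and the ratios, but not on $N$.

**Reduction to a ball.** Suppose that a subnetwork $F$ has error below $1/4$. For $y\in[5/4,7/4]^5$, the map $x\mapsto x-F(x)+y$ sends $\mathcal D$ into itself, so Brouwer's theorem gives $y\in F(\mathcal D)$. Since $F$ is a piecewise affine function of the piecewise affine map $G$, the map $G$ must be affine of rank 5 on some ball $\Omega\subset\mathcal D$. We may therefore fix such a ball, depending only on $G$. Also $F>0$, so an output ReLU has no effect.

**A contribution that no mask can cancel.** Call a neuron of layer 2 *rigid* if its incoming weights, its bias, and its weight to the first output are all locked. With probability tending to one, at least $cN$ neurons are rigid. Condition on such statuses and on the incoming parameters of the other neurons.

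Let $V\subset L^2(\Omega)$ be the complex span of the affine functions and of all functions that non-rigid neurons can compute under any mask. Then $\dim V\le6+2^{n_{S,1}+1}N$. Let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $\sigma_{a,b}(x)=\phi(a\cdot x+b)$. For every admissible mask,

$$\Pi(F_1-x_1)=\sum_{j\text{ rigid}}Z_j,\qquad Z_j=v_j\,\Pi\sigma_{a_j,b_j},$$

where neuron $j$ computes $\sigma_{a_j,b_j}$ on $\Omega$ and has output weight $v_j$. Success therefore requires $\|\sum_jZ_j\|\le1$. The $Z_j$ are i.i.d., real-valued, symmetric, and bounded in norm uniformly in $N$.

**Its variance diverges.** The pair $(a_j,b_j)$ is the image of a uniform point of a centered cube under a linear map onto $\mathbb R^6$, so its density is bounded below near zero. By homogeneity of $\phi$,

$$\mathbb E\|Z_j\|^2\ge c\int_{\|a\|_2\le1}\int_{-5}^5\|\Pi\sigma_{a,b}\|^2\,db\,da.$$

Let $\chi_a(x)=e^{iRa\cdot x}$. For $\|a\|_2\le1$ we have $|a\cdot x|<5$ on $\Omega$, so Taylor's formula with integral remainder gives

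$$\Pi\chi_a=-R^2\int_{-5}^5e^{-iRb}\,\Pi\sigma_{a,b}\,db.$$

By Cauchy–Schwarz,

$$\mathbb E\|Z_j\|^2\ge cR^{-4}\int_{\|a\|_2\le1}\|\Pi\chi_a\|^2\,da.\tag{5}$$

Plancherel's theorem, applied to an orthonormal basis of $V$ extended by zero, gives

$$\int_{\mathbb R^5}\|(I-\Pi)\chi_a\|^2\,da=(2\pi/R)^5\dim V.$$

Since $\|\chi_a\|^2=\operatorname{vol}(\Omega)$, taking $R$ to be a large constant times $N^{1/5}$ bounds the integral in (5) below by a positive constant. Hence $\mathbb E\|Z_j\|^2\ge cN^{-4/5}$.

**The sum escapes the unit ball.** Fix $m$, and split the rigid neurons into $m$ nearly equal groups with sums $Y_1,\dots,Y_m$. Then $\tau_i^2:=\mathbb E\|Y_i\|^2\ge cN^{1/5}/m\to\infty$. Expanding the fourth moment gives $\mathbb E\|Y_i\|^4\le3\tau_i^4+O(\tau_i^2)$. By the Paley–Zygmund inequality, for large $N$,

$$\mathbb P(\|Y_i\|>1)\ge\frac{(\tau_i^2-1)^2}{\mathbb E\|Y_i\|^4}\ge\frac14.$$

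Thus at least $m/8$ of the $Y_i$ have norm greater than $1$, except with probability $e^{-\Omega(m)}$. The $Y_i$ are independent and symmetric, so multiplying them by independent random signs preserves their joint law. Kleitman's theorem now yields

$$\limsup_{N\to\infty}\ \mathbb P\Big(\Big\|\sum_jZ_j\Big\|\le1\Big)=O(m^{-1/2}).$$

Letting $m\to\infty$ completes the proof. ∎
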